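# A sharp threshold for stable modularity heuristics on randomly wired modules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristics for modularity maximization usually score well, yet they often disagree. Good, de Montjoye and Clauset traced this to the many nearly equivalent ways of merging a network's small modules. Here, we determine how well such mergers can be chosen by a stable method. We consider $k$ modules with bounded size ratios, wired together at random with mean external degree $D$, where $D\to\infty$ and $D=k^{o(1)}$. A method is given the modules, and is *stable* if rewiring about $D^2$ edges moves only $o(k)$ of them. First, we show that a greedy rule obtains an explicit fraction $r$ of the largest gain available from merging, and that no stable method obtains more, whatever its running time. Second, we show that $r$ is asymptotically at least $8/9$ and less than $1$. For module sizes following a truncated power law with exponent $\alpha>1$, the gap closes as the cutoff grows if and only if $\alpha\le3$. Finally, with probability close to one, the best merger has a rival that differs on a constant fraction of the modules and loses only $O(D/k)$ in modularity.

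## I. Introduction

A common way to identify modules in a network with $m$ edges is to maximize the modularity [1]

$$Q=\sum_i\left[\frac{e_i}{m}-\left(\frac{d_i}{2m}\right)^2\right],$$

where part $i$ of a partition contains $e_i$ edges and has total degree $d_i$. This problem is NP-hard [2], and in large networks its solution tends to merge small modules [3].

Good, de Montjoye and Clauset [4] observed that such mergers produce an enormous number of competitive partitions. They described the landscape as glassy, and proposed that its degeneracy both makes high scores easy to reach and hides the optimum. This raises a quantitative question: how high can a heuristic climb, and what stops it?

Rigorous work on modular networks has not answered this question. For a relative of the LFR benchmark [5] with low noise and large minimum degree, the planted partition is optimal up to $o(1)$ [6], but the competition between mergers takes place inside that error term. An overlap gap property for modularity is known in the stochastic block model [7].

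More is known for other random optimization problems. For independent sets, the overlap gap method [8] gives a sharp threshold for local and low-degree algorithms [9–11]. Problems with graded objectives have required a branching construction, which gives sharp thresholds for Lipschitz algorithms in spin glasses [12]. The result closest to ours concerns dense submatrices of a Gaussian matrix, where the greedy rule of Gamarnik and Li [13] is optimal among online algorithms [14]. Huang and Sellke [11] note that they do not know how to combine the branching construction with their method for low-degree algorithms.

Here, we answer the question for stable methods on randomly wired modules of large external degree and bounded size ratios. We first state the threshold and reach it greedily. We then prove that no stable method passes it. This proof builds on ideas of Wein [10] and of Huang and Sellke [11]. Its new ingredient is a peeling argument, which replaces the branching construction in this problem. Finally, we evaluate the threshold and deduce that the optimum is not a clear peak.

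## II. Modularity Beyond the Resolution Limit

### A. Randomly wired modules

Take $k$ planted modules with relative sizes $x_1,\dots,x_k\in[1/R,R]$ of mean 1, and a mixing parameter $\mu\in(0,1)$. Throughout, $R$ and $\mu$ are fixed, and

$$k\to\infty,\qquad D\to\infty,\qquad D=k^{o(1)}. \tag{1}$$

The growth of $D$ may be arbitrarily slow. We write "whp" for "with probability tending to 1", and put

$$\gamma=1/\mu,\qquad p=D/k,\qquad L=\log D,\qquad s=L/p .$$

The numbers $A_{ij}$ of edges between distinct modules are independent Poisson variables with means $px_ix_j$. The interior of module $i$ is any fixed graph of total degree $(1+o(1))(\gamma-1)Dx_i$, uniformly in $i$. Thus a fraction $\mu+o(1)$ of the edges are external.

A *grouping* $P$ is a partition of the set of modules into groups. These are the degenerate solutions counted in Ref. [4]. (Appendix C treats partitions that split modules.) If $Q_0$ is the modularity of the planted partition, the *gain* of $P$ is

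$$G(P)=m\,[Q(P)-Q_0]=\sum_{i<j\ \text{in one group}}\Big(A_{ij}-\frac{d_id_j}{2m}\Big).$$

For a set $S$ of modules, let $e(S)$ be the number of external edges inside $S$, and let $\lambda(S)$ be its mean. Let $e(i,S)=\sum_{j\in S\setminus\{i\}}A_{ij}$. The *load* of $S$ is $V(S)=s^{-1}\sum_{i\in S}x_i$, so $e(i,S)$ has mean $x_iV(S)L$ when $i\notin S$. Put $W(S)=e(S)-\gamma\lambda(S)$. We extend $e$, $\lambda$ and $W$ to groupings by summing over groups.

### B. Stable heuristics

An *algorithm* is any map from $A$ and an independent random seed to a grouping $P(A)$. It knows the modules and the model parameters, and its running time is unrestricted.

Form $A'$ from $A$ by deleting each external edge with probability $p$ and adding independent Poisson edges with means $p^2x_ix_j$. This changes about $D^2$ of the roughly $kD/2$ external edges, and the pair $(A,A')$ is exchangeable. Let $\operatorname{dist}(P,P')$ be the least number of modules that must change group to turn $P$ into $P'$. The algorithm is *stable* if, with the same seed on both inputs, $\operatorname{dist}(P(A),P(A'))=o(k)$ whp.

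Two standard classes are stable.

- **Local rules** of radius $o(\log k/\log(D\log k))$. The maximum degree of $A$ and $A'$ is $O(D+\log k)$ whp, so only $k^{o(1)}$ labels change.
- **Polynomials** $h(A)=(h_{ic})$ of degree $o(k/D)$ with $\mathbb E\|h\|^2=O(k)$. Module $i$ draws a uniform threshold in $[1/2,1]$ and takes the first label $c$ whose $h_{ic}$ exceeds it, staying alone if there is none. Rewiring multiplies Charlier polynomials of degree $j$ by $(1-p)^j$, so $\mathbb E\|h(A)-h(A')\|^2=o(k)$. On average $O(k)$ coordinates exceed $1/2$, and Cauchy–Schwarz gives stability.

### C. The threshold

Let $\beta>0$ solve $\mathrm e^\beta-1=\gamma\beta$, and put $\rho=\mathrm e^\beta$ and $G^*=kL/\beta$. The same equation links modularity to a likelihood [15]. Define $\tau(0)=0$ and

$$\tau(a)=\min_{\theta>0}\frac{1+a(\mathrm e^\theta-1)}{\theta},\qquad g(a)=\tau(a)-\gamma a . \tag{2}$$

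Equivalently, $\tau(a)$ is the root $y>a$ of $y\log(y/a)-y+a=1$. By Stirling's formula, the largest of $D^{1+o(1)}$ independent Poisson variables of mean $aL$ is therefore $(\tau(a)+o(1))L$ whp. So a module of size $x$ that picks the best of that many groups of load $V$ gains about $g(xV)L$.

The function $\tau$ is continuous, increasing, concave and subadditive, and $\tau(a)\ge a$. The minimizer $\theta(a)$ in Eq. (2) solves $a(\theta \mathrm e^\theta-\mathrm e^\theta+1)=1$. Taking $\theta=\beta$ and $\theta=\beta/2$ gives

$$g(a)\le1/\beta,\qquad g(a)\le 2/\beta-c_0a, \tag{3}$$

with $c_0>0$. The first bound is attained only at $a^*=1/(\beta\rho-\rho+1)$.

A *schedule* is a grouping together with an order on each group. Let $V_i$ be the load of the modules that precede $i$ in its group, so that

$$\lambda(S)=L\sum_{i\in S}x_iV_i \tag{4}$$

for every group $S$. Define the deterministic number

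$$r=\frac\beta k\,\max_{\text{schedules}}\ \sum_{i=1}^k g(x_iV_i). \tag{5}$$

**Theorem 1.** *In the model of Section II A, for every fixed $\varepsilon>0$:*

*(a) The largest gain of a grouping is $(1+o(1))G^*$ whp.*

*(b) A stable greedy algorithm with a bounded number of rounds has gain at least $(r-\varepsilon)G^*$ whp.*

*(c) For every algorithm and every sequence $\zeta\to0$,*

$$\Pr\big[\,G(P(A))\ge(r+\varepsilon)G^*\ \text{ and }\ \operatorname{dist}(P(A),P(A'))\le\zeta k\,\big]\to0 .$$

*In particular, a stable algorithm exceeds $(r+\varepsilon)G^*$ with probability $o(1)$.*

Part (c) is the main result. Part (a) supplies the yardstick and follows from standard moment methods. Its upper bound is proved next, and its lower bound in Appendix B.

### D. Preliminary estimates

Let $X_j$ be independent Poisson variables with means $\lambda_j$, and let $\Psi$ be a finite family of real vectors. By Markov's inequality and a union bound, with probability at least $1-\mathrm e^{-z}$ every $\psi\in\Psi$ satisfies

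$$\sum_j\psi_jX_j\le\sum_j\lambda_j(\mathrm e^{\psi_j}-1)+\log|\Psi|+z. \tag{6}$$

We also use that, for $n\ge3k/D$, there are at most $(\mathrm e/3)^n\mathrm e^{nL}$ sets of at most $n$ modules. Appendix A derives the following lemma from these two facts.

**Lemma 1.** *For each fixed $C$, the following hold whp.*

1. *Every $S$ with $|S|\ge3k/D$ has $e(S)\le|S|L\,\tau\big(\lambda(S)/(|S|L)\big)$.*
2. *In every grouping, the groups smaller than $3k/D$ contain $o(kL)$ external edges in all.*
3. *If $X\subseteq Y$, $|Y|\le Cs$ and $0<|X|\le s/2$, then $O(sL/\log(s/|X|))$ external edges inside $Y$ meet $X$.*
4. *$G(P)=W(P)+o(kL)$, uniformly over groupings with $G(P)\ge0$ or $W(P)\ge0$.*

Items 1 and 2 and Eq. (3) give $W(P)\le G^*+o(kL)$. With item 4, this is the upper bound in Theorem 1(a).

## III. Reaching the Threshold Greedily

We now prove Theorem 1(b). The rule is an incremental one, in the spirit of Ref. [13].

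Fix an optimal schedule. All its loads $V_i$ are below a constant, because the modules with larger loads would have $g(x_iV_i)<0$ and would do better alone.

Fix a small $\delta>0$. Layer $j$ of a group $S$ consists of its members with $j\delta\le V_i<(j+1)\delta$. The layer is *complete* if $V(S)\ge(j+1)\delta$, and it then has load $\delta\pm R/s$. Let $K_j$ be the number of groups whose layer $j$ is complete, and let $B_j$ be the union of these layers. Then $K_0\ge K_1\ge\cdots$, and only boundedly many $K_j$ are nonzero.

Leave as singletons the modules in incomplete layers, and those in every $B_j$ with $K_j<D/L^2$. This removes at most $(o_\delta(1)+o(1))k$ from the sum in Eq. (5), where $o_\delta(1)\to0$ as $\delta\to0$. Indeed:

- Members of groups with load below $\sqrt\delta$ contribute at most $\tau(R\sqrt\delta)$ each.
- In any other group, the incomplete layer holds a fraction $O(\sqrt\delta)$ of the members.
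- The discarded sets $B_j$ hold $O(k/L)$ modules.

**The algorithm.** In round $j=0,1,\dots$, each module of $B_j$ joins whichever of the groups $1,\dots,K_j$ receives the most edges from it. Only members from earlier rounds are counted, and ties are broken by the module's own random seed.

We claim that whp, after round $j$, these $K_j$ groups all have load $(j+1)\delta\pm k^{-1/2+o(1)}$. Condition on the earlier rounds, which examined no edge at $B_j$. The counts seen by $i\in B_j$ are independent Poisson variables. By induction, their joint law is within total variation distance $k^{-1/2+o(1)}$ of the law with all means equal to $x_ij\delta L$. Each group is therefore chosen with probability $1/K_j\pm k^{-1/2+o(1)}$, independently over $i$. Since $s=k^{1-o(1)}$, Hoeffding's inequality gives the claim.

The same comparison shows that $i$ brings $(\tau(x_ij\delta)-o(1))L$ edges to its group with probability $1-o(1)$. It adds at most $(x_i(j+1)\delta+o(1))L$ to $\lambda(P)$. Summing gives $W(P)\ge(r-o_\delta(1)-o(1))G^*$ whp. This is positive by Theorem 2(a) below, so Lemma 1(4) transfers the bound to $G$.

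The algorithm is a local rule of bounded radius, so it is stable. ∎

## IV. Instability Above the Threshold

The proof of Theorem 1(c) has two parts. First, no stable rule can output a set in which nearly every member has more internal edges than a greedily chosen newcomer would have. Second, a group that beats every greedy order contains such a set, and the set can be extracted stably.

### A. Cores cannot be followed

Fix $\kappa>0$ and $C$. Call $Z$ a *$\varphi$-core* of $A$ if $\kappa s\le|Z|\le Cs$ and

$$\sum_{i\in Z}\Big[\big(\tau(x_iV(Z))+\kappa\big)L-e(i,Z)\Big]_+\le\varphi sL. \tag{7}$$

**Lemma 2.** *There is $\varphi=\varphi(\kappa,C,R)>0$ with the following property. Suppose a rule assigns to each $A$ a family $\mathcal Z(A)$ of at most $n_0$ disjoint $\varphi$-cores. Then the expected number of pairs $(Z,Z')\in\mathcal Z(A)\times\mathcal Z(A')$ with $|Z\triangle Z'|\le\varphi s$ is $o(n_0)$.*

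*Proof.* We choose a small $\delta$, then a large integer $M$ and a small $\varphi<\min(\kappa,\delta)$. The constants in the terms $O(\delta)$ and $O(\sqrt\delta)$ below depend only on $\kappa$, $C$ and $R$.

Iterate the rewiring to get a stationary reversible chain $A^0,\dots,A^T$. It consists of $M$ *epochs* of $2\lceil2s\rceil$ steps each. A *thread* is a sequence $Z^u\in\mathcal Z(A^u)$, $0\le u\le T$, with $|Z^u\triangle Z^{u+1}|\le\varphi s$ at every step. The cores in a family are disjoint and $\varphi<\kappa$, so each core has at most one successor. A thread is thus determined, up to any time, by $Z^0$ and the chain up to that time. There are at most $\min(n_0,D)$ choices of $Z^0$.

**Step 1: a lower bound on the probability of a thread.** Suppose that the expected number of pairs is at least $cn_0$ along a subsequence. Give each pair $(A,Z)$ with $Z\in\mathcal Z(A)$ the weight $\Pr(A)$, and define

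$$(\mathcal Kh)(A,Z)=\mathbb E\Big[\sum_{Z'\in\mathcal Z(A'):\,|Z\triangle Z'|\le\varphi s}h(A',Z')\ \Big|\ A\Big].$$

This operator is a self-adjoint contraction, with $\langle1,1\rangle\le n_0$ and $\langle1,\mathcal K1\rangle\ge cn_0$. Since $T$ is even, Jensen's inequality for the spectral measure gives

$$\langle1,\mathcal K^T1\rangle\ge\frac{\langle1,\mathcal K1\rangle^T}{\langle1,1\rangle^{T-1}}\ge c^Tn_0.$$

The left side is the expected number of threads. So a thread exists with probability at least $c^T=\mathrm e^{-O(s)}$. This adapts the positive correlation argument of Ref. [11].

We now bound the same probability above by $\mathrm e^{-\delta sL/2}$, which is a contradiction because $L\to\infty$.

Following Ref. [10], we mark the times at which a thread has acquired enough new members. Start with $U=Z^0$. Whenever $|Z^u\setminus U|\ge\delta s$, mark $u$, record the new set $N=Z^u\setminus U$, and add $N$ to $U$. Every new set has $\delta s\le|N|\le2\delta s$.

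**Step 2: there are fewer than $M$ marks.** Suppose that $u_1,\dots,u_M$ are the first marked times, with cores $Z_l$ and new sets $N_l$. Put $n=\sum_l|N_l|\ge M\delta s$. For $i\in N_l$, let $a_i=x_iV(Z_l)$ and $\theta_i=\theta(a_i)$, and let $\epsilon_i$ be the value of $e(i,Z_l)$ in $A^{u_l}$. The $\theta_i$ lie in an interval $[\theta_-,\theta_+]\subset(0,\infty)$ that depends only on $\kappa$, $C$ and $R$.

The sum $\sum_i\theta_i\epsilon_i$ is a linear function of edge counts. A pair of modules used at time $u_l$ has an end in $N_l$, so it lies inside $U$ after that time and not before. Each pair is therefore used at only one time. Different pairs evolve independently, so the counts involved are independent Poisson variables.

For given $n$, the number of choices of the times and of $Z^0,Z_1,\dots,Z_M$ is at most

$$T^M\,\mathrm e^{(Cs+n)L}\,2^{(M+1)(Cs+n)}=\mathrm e^{(Cs+n)L+o(sL)},$$

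since we may choose the union of the sets first. Apply Eq. (6) with $z=2sL$ for each $n$. Except with probability $\mathrm e^{-sL}$,

$$\sum_i\theta_i\epsilon_i\le L\sum_i\big[1+a_i(\mathrm e^{\theta_i}-1)\big]+O(\delta)nL+(C+3)sL .$$

The term $O(\delta)nL$ accounts for pairs with both ends in the same $N_l$. The bracket equals $\theta_i\tau(a_i)$. On the other hand, Eq. (7) gives

$$\sum_i\theta_i\big[\epsilon_i-\tau(a_i)L\big]\ge\theta_-\kappa nL-\theta_+M\varphi sL .$$

Combining the two bounds and dividing by $nL$, we find

$$\theta_-\kappa\le O(\delta)+\frac{C+3}{M\delta}+\frac{\theta_+\varphi}{\delta}.$$

This is false for our choice of constants.

**Step 3: every epoch contains a mark.** Fix a starting core and an epoch, and condition on the chain up to the start of the epoch. If there have been fewer than $M$ marks, the current $U$ is a known set of size at most $(C+2M\delta)s$. If the epoch contains no mark, its final core $Z$ has fewer than $\delta s$ members outside $U$. There are at most $2^{|U|}\mathrm e^{\delta sL}$ such sets.

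The edges present at the end of the epoch are either survivors from its start or new. Unconditionally, the number of survivors in the whole network is Poisson with mean at most $kD(1-p)^{4s}\le k/D^3$. It exceeds $s$ with probability at most $\mathrm e^{-sL}$.

The new edges are independent of the past, and their counts are Poisson with means at most $px_ix_j$. Apply Eq. (6) to them, with weight $\sqrt\delta$ on the pairs inside $Z$ and with $z=\delta sL$. Outside the exceptional events,

$$e(Z)\le\lambda(Z)+O(\sqrt\delta)sL .$$

But Eq. (7) and $\tau(a)\ge a$ give $2e(Z)\ge2\lambda(Z)+(\kappa^2-\varphi)sL$. These bounds are incompatible for small $\delta$.

There are $M$ epochs, so Steps 2 and 3 leave no thread. The exceptional events have total probability at most $(M+1)\mathrm e^{-sL}+MD\,\mathrm e^{-\delta sL}\le \mathrm e^{-\delta sL/2}$. ∎

### B. Peeling

Let $F(S)$ be the maximum of $\sum_{i\in S}\tau(x_iV_i)$ over all orders on $S$. For fixed $c,C>0$, call $S$ *rich* if $|S|\le Cs$ and $e(S)\ge L\,(F(S)+cs)$.

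**Lemma 3.** *Suppose a rule assigns to each $A$ at most $n_0$ disjoint sets, and let $\zeta\to0$. Count the sets $S$ assigned to $A$ that are rich and satisfy $|S\triangle S'|\le\zeta s$ for some $S'$ assigned to $A'$. Their expected number is $o(n_0)$.*

*Proof.* We may assume that Lemma 1, with the constant $2C$, holds for $A$ and $A'$, and that they differ in at most $2D^2$ edges. The complementary event contributes $o(n_0)$.

Choose a small $\kappa$, take $\varphi$ from Lemma 2 for $\kappa$ and $2C$, and then choose a small $\eta$. Let $\kappa_0,\kappa_1,\dots$ be independent and uniform on $[\kappa,2\kappa]$.

Put $S_0=S$. Call $i\in S_j$ *weak* if

$$e(i,S_j)\le\big(\tau(x_iV(S_j))+\kappa_j\big)L .$$

Form $S_{j+1}$ by deleting the $\lceil\eta s\rceil$ lowest-numbered weak members, or all of them if there are fewer.

**Peeling a rich set exposes a core.** Suppose that every round deletes a full batch until fewer than $2\kappa s$ members remain. By Lemma 1(1), applied to a superset of size $\lceil2\kappa s\rceil$, the remainder contains $O(\kappa)sL$ edges.

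Order $S$ with the remainder first, followed by the batches in reverse order of deletion. A module deleted in round $j$ then has $V_i\ge V(S_j)-2R\eta$. By subadditivity, $\tau(x_iV(S_j))\le\tau(x_iV_i)+\tau(2R^2\eta)$. Hence

$$e(S)\le LF(S)+\big[O(\kappa)+C\tau(2R^2\eta)\big]sL,$$

and for small $\kappa$ and $\eta$ the set $S$ is not rich.

So if $S$ is rich, some $S_j$ with $j\le C/\eta$ has at least $2\kappa s$ members, of which fewer than $\lceil\eta s\rceil$ are weak. Only weak members contribute to the sum in Eq. (7), and each contributes $O(L)$. For small $\eta$, that sum is at most $\varphi sL/2$.

**Peeling is stable.** Peel $S'$ in $A'$ with the same $\kappa_j$, and suppose that $|S_j\triangle S_j'|=o(s)$. The two loads then differ by $o(1)$. By Lemma 1(3), the absolute changes in the degrees of the common members sum to $o(sL)$.

Since $\kappa_j$ is uniform and independent of both sets, the expected number of modules that are weak in just one of them is $o(s)$. Changing one element of a set changes its $\lceil\eta s\rceil$ lowest-numbered elements in at most two places. Thus $|S_{j+1}\triangle S'_{j+1}|=o(s)$ with probability $1-o(1)$, uniformly in $S$ and $S'$.

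By induction, this holds for all $j\le C/\eta$. The same estimates show that the sums in Eq. (7) for $S_j$ and $S_j'$ differ by $o(sL)$. So for the index $j$ found above, both sets are $\varphi$-cores, and they are within $\varphi s$ of each other.

Suppose now that the lemma fails. By averaging, we can fix $j$ and the thresholds so that the expected number of such pairs is $\Omega(n_0)$ along a subsequence. Let $\mathcal Z(A)$ consist of those sets $S_j$, for $S$ assigned to $A$, that are $\varphi$-cores. This rule contradicts Lemma 2. ∎

### C. From sets to groupings

*Proof of Theorem 1(c).* Suppose that the event has probability bounded away from zero along a subsequence, and fix seeds for which this remains true. On the event, Lemma 1 gives $W(P)\ge(r+\varepsilon/2)G^*$ whp.

For a large constant $C$, groups with more than $Cs$ members have $W(S)<0$, by Lemma 1(1) and Eq. (3). Break them into singletons and order each other group so as to attain $F(S)$. This is a schedule, so Eqs. (4) and (5) give $\sum_{|S|\le Cs}[LF(S)-\gamma\lambda(S)]\le rG^*$. Therefore

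$$\sum_{S\in P,\ |S|\le Cs}\big[e(S)-LF(S)\big]\ge\varepsilon G^*/2 .$$

By Lemma 1(1,2), groups smaller than $as$ contain at most $(\tau(R^2a)+o(1))kL$ edges in all. This is below $\varepsilon G^*/4$ for a small constant $a$. The sum has at most $k/(as)$ other groups, each with $O(sL)$ edges. So for a small constant $c$, at least $\Omega(k/s)$ of those groups are rich.

Since $\operatorname{dist}(P(A),P(A'))\le\zeta k$, all but $2\sqrt\zeta\,k/s$ of them lie within $\sqrt\zeta\,s$ of a group of $P(A')$. This contradicts Lemma 3, applied to the groups of size at least $as/2$ with $n_0=2k/(as)$. ∎

## V. The Size of the Gap

Theorem 1 reduces the performance of stable heuristics to the deterministic problem in Eq. (5).

**Theorem 2.** *Under the assumptions of Section II A:*

*(a) There is $c=c(R,\mu)>0$ such that $8/9-o(1)\le r\le1-c$ for large $k$.*

*(b) For equal sizes, $r\to\max_{Y>0}\frac\beta Y\int_0^Yg(a)\,da$. This limit tends to $8/9$ as $\mu\to1$.*

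*(c) Suppose that the distribution of the sizes converges to a density $f(x)\propto x^{-\alpha}$ on $[x_0,Hx_0]$, with $\alpha>1$. If $\alpha\le3$, then $\liminf_k r\to1$ as $H\to\infty$. If $\alpha>3$, then $\limsup_kr\le1-c(\alpha,\mu)<1$ for all $H\ge4$.*

### A. Arbitrary module sizes

Put $\theta=\beta z$ in Eq. (2). Then

$$\beta g(ya^*)=\min_{z>0}\frac{1+y\chi(z)}{z},\qquad\chi(z)=a^*(\mathrm e^{\beta z}-1-\gamma\beta z).$$

We have $\chi(0)=\chi(1)=0$ and $\chi'(1)=1$, and the same is true of $z^2-z$. For $z\ge0$, the Hermite interpolation formula gives

$$\chi(z)-(z^2-z)=\tfrac16\chi'''(\xi)\,z(z-1)^2\ge0,$$

for some $\xi\in[0,\max(1,z)]$. Hence $\beta g(ya^*)\ge2\sqrt y-y$, and the average of the right side over $[0,16/9]$ is $8/9$.

Now divide the modules into boundedly many classes of nearly equal size $x$, and cut each class into groups of about $16a^*s/(9x^2)$ members. Only $o(k)$ modules are left over. As the classes become narrower, these schedules give $r\ge8/9-o(1)$.

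For the upper bound, recall that the groups of an optimal schedule have $O(s)$ members. Since $g$ is continuous and $g(0)=0$, there is a constant $c'>0$ such that the first $c's$ members of any group have $\beta g(x_iV_i)\le1/2$. These make up a fixed fraction of all modules, which proves (a).

For equal sizes, each group's contribution to Eq. (5) is a Riemann sum, and this gives the formula in (b). As $\mu\to1$ we have $\beta\to0$ and $a^*\sim2/\beta^2$, so $\chi'''\to0$ on bounded sets. Thus $\beta g(ya^*)\to2\sqrt y-y$ uniformly on bounded sets. The bound $\beta g(ya^*)\le2+2y\chi(1/2)$, in which $\chi(1/2)\to-1/4$, keeps the maximizing $Y/a^*$ bounded. The limit is therefore $\max_y(\frac43\sqrt y-\frac y2)=8/9$. ∎

This constant is the square of the ratio $2\sqrt2/3$ found for Gaussian submatrices [13, 14].

### B. Broadly distributed sizes

A greedy rule loses because a group's first members have little to choose from. A large module, however, reaches the ideal value $xV=a^*$ while its group is still small. If large modules are plentiful, they can start the groups.

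To prove (c), rescale the sizes so that $x_0=1$, and replace $s$ by $s/x_0^2$. This preserves every product $x_iV_i$.

Let $\alpha\le3$. The function $n(x)=kx^3f(x)/(a^*s)$ is then nondecreasing. Take the modules in decreasing order of size, and deal those of size $x$ in rotation to the first $\lceil n(x)\rceil$ groups. The set of open groups only shrinks. When size $x$ is reached, each open group has load

$$\int_x^H\frac{k\,yf(y)}{s\,n(y)}\,dy+o(1)=a^*\Big(\frac1x-\frac1H\Big)+o(1).$$

So $x_iV_i=a^*(1-x_i/H)+o(1)$. Since $\alpha>1$, the fraction of modules larger than $\sqrt H$ vanishes as $H\to\infty$, and the first claim follows.

Let $\alpha>3$, and suppose that a schedule has value at least $1-c$ in Eq. (5). Below, $o_c(1)$ tends to 0 as $k\to\infty$ and then $c\to0$, uniformly in $H$. By Eq. (3), all but $o_c(1)k$ modules have $x_iV_i=a^*+o_c(1)$. The second moment of $f$ is bounded uniformly in $H$, so the exceptions have total size $o_c(1)k$.

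Put $J=\int_1^2xf(x)\,dx$. The modules with $V_i\in[a^*/2,a^*)$ then have total size $(J+o_c(1))k$. Those with $V_i\in[a^*/4,a^*/2)$ have total size $(2^{2-\alpha}J+o_c(1))k$. But a group that meets the first window holds size at most $sa^*/2+H$ in it, and size at least $sa^*/4-H$ in the second. Hence $2^{2-\alpha}\ge1/2-o_c(1)$, which fails for small $c$. ∎

## VI. Degeneracy Near the Optimum

Because Theorem 1(c) places no limit on running time, it applies to exact maximization. We now use it to prove, in this model, the lack of a clear maximum described in Ref. [4].

**Theorem 3.** *In the model of Section II A, for every $\varepsilon>0$ there is $c>0$ such that:*

*(a) For large $k$, with probability at least $1-\varepsilon$, every optimal grouping is at distance at least $ck$ from some grouping whose modularity is lower by at most $O(D/k)$.*

*(b) Whp there are $\mathrm e^{ckL}$ groupings, each with at most $D$ groups and gain at least $(1-\varepsilon)G^*$, whose pairwise variation of information is at least $(2-\varepsilon)L$.*

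The variation of information here weights all modules equally. It cannot exceed $2L$ for groupings with at most $D$ groups.

*Proof.* For (a), let $P(A)$ be an optimal grouping, with ties broken by any rule. Since $r$ is bounded away from 1, Theorem 1(a,c) shows that $\Pr[\operatorname{dist}(P(A),P(A'))\le\zeta k]\to0$ for every sequence $\zeta\to0$. By a diagonal argument, there is $c>0$, independent of the rule, such that the distance is at least $ck$ with probability at least $1-\varepsilon/2$ for large $k$.

Adding or deleting one edge changes the gain of every grouping by $O(1)$. So whp $P(A')$, evaluated in $A$, has gain within $O(D^2)$ of the optimum. This corresponds to $O(D^2/m)=O(D/k)$ in modularity. To cover every optimal grouping, let the rule pick one without such a rival whenever one exists.

Part (b) is proved in Appendix B. ∎

## VII. Discussion

To summarize, for randomly wired modules with bounded size ratios in the regime (1):

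1. High scores are easy. A greedy rule obtains asymptotically at least $8/9$ of the gain available from merging.
2. The best greedy rule is optimal among all stable methods. A method that does better must move a constant fraction of the modules when about $D^2$ edges are rewired.
3. The remaining gap depends on the module sizes. For truncated power laws with $\alpha>1$, it closes as the cutoff grows exactly when $\alpha\le3$.

The first two points make precise the explanation proposed in Ref. [4]. The third suggests a further reason for the success of heuristics, since benchmarks use size exponents below 3 [5, 6].

These results have limits. The gains are of order $(\log D)/D$ in modularity, and the error terms decay slowly. Modules whose size ratios grow with $k$ are not covered. Stability is also different from polynomial running time, and we have not shown that the Louvain method or long runs of simulated annealing are stable.

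The peeling argument does not use the form of $Q$. For example, with $n_0=1$ and equal sizes, Lemma 3 concerns the densest subgraph problem. It shows that a rule which outputs $as$ vertices, and changes only $o(s)$ of them under rewiring, finds at most $(\int_0^a\tau+o(1))sL$ edges whp. We do not know whether a similar argument applies to mean-field spin glasses.

## Appendix A: Proof of Lemma 1

1. For a given $S$, the bound fails with probability at most $\mathrm e^{-|S|L}$, by Eq. (6) with the minimizing $\theta$. Summing over $S$ gives at most $\sum_{n\ge3k/D}(\mathrm e/3)^n=o(1)$.

2. Pack the small groups into at most $D/3+1$ bins of size at most $6k/D$. There are at most $D^k$ packings, and the mean number of edges inside the bins is $O(k)$. Equation (6) with weight $\log L$ bounds the actual number by $O(kL/\log L)$.

3. There are $\mathrm e^{O(sL)}$ pairs $(X,Y)$, and the mean count is $O(|X|L)$. Use Eq. (6) with weight $\log(s/|X|)$.

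4. Call $i$ atypical if its external degree differs from $Dx_i$ by more than $D^{3/4}$. This has probability $\mathrm e^{-\Omega(\sqrt D)}$, and whp $\sum_{i\text{ atypical}}(d_i+D)=o(k)$. For typical $i$ and $j$ we have $d_id_j/2m=(\gamma+o(1))px_ix_j$. Hence $G(P)=W(P)+o(\lambda(P))+o(k)$. Items 1 and 2 and Eq. (3) give $W(P)\le O(kL)-\Omega(\lambda(P))$. So either hypothesis forces $\lambda(P)=O(kL)$. ∎

## Appendix B: Constructing Near-Optimal Groupings

We prove Theorem 3(b), which also gives the lower bound in Theorem 1(a). The method combines a second moment bound with concentration [16], a planted model [17], and a flatness condition like that of Ref. [18].

Divide the modules into boundedly many classes, each with sizes in an interval $[x,(1+\varepsilon)x]$. Set aside the smallest classes, with at most $\varepsilon k$ modules in all, so that each other class has $\Omega(k)$ modules. Work in one such class, and thin its edges to the common mean $q=px^2$. Until the last paragraph, $e$ and $\lambda$ refer to the thinned graph.

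Put $\ell=\lceil2(1-\varepsilon)a^*L/q\rceil$. After setting aside $o(k)$ more modules, the class has $n=K\ell$ members, with $\log K\sim L$. Let $\Sigma$ be the set of its labelings with $K$ groups of size $\ell$. Every $\sigma\in\Sigma$ has

$$\lambda(\sigma)=\Lambda=(1-\varepsilon+o(1))\,a^*nL .$$

Let $Y_\sigma=\exp(\beta e(\sigma)-(\rho-1)\Lambda)$, and let $Y$ be the average of $Y_\sigma$ over $\Sigma$. The variable $Y_\sigma$ is the density of the law $\Pr_\sigma$ under which the means inside the groups of $\sigma$ are multiplied by $\rho$.

**Flatness.** Fix $\xi>0$. Call $\sigma$ *flat* if $e(\sigma)\ge\rho\Lambda-\xi nL$ and every refinement $\pi$ of $\sigma$ has $e(\pi)\le\rho\lambda(\pi)+\xi nL$. Then

$$\Pr\nolimits_\sigma(\sigma\text{ is not flat})\le \mathrm e^{-\Omega(nL)} . \tag{B1}$$

To see this, merge the cells of $\pi$ smaller than $\eta\ell$, within each group, into cells of size at most $2\eta\ell$, leaving at most $1+1/\eta$ cells per group. This does not lower $e(\pi)$, and it raises $\lambda(\pi)$ by $O(\eta)nL$. Only $\mathrm e^{O(n)}$ refinements have so few cells. For $\eta$ small compared with $\xi$, Chernoff's bound gives Eq. (B1).

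**Second moment.** For $\sigma,\sigma'\in\Sigma$, let their common refinement $\pi$ have $\lambda(\pi)=w\Lambda$. Then $e(\sigma)+e(\sigma')-e(\pi)$ is Poisson with mean $(2-w)\Lambda$. Bounding $e(\pi)$ by flatness gives

$$\mathbb E\big[Y_\sigma Y_{\sigma'};\ \sigma\text{ flat}\big]\le\exp(w\Lambda/a^*+\beta\xi nL).$$

Write the mutual information of $\sigma$ and $\sigma'$ as $u\log K$. Let $\bar w$ be the average, over the groups of $\sigma$, of the largest share held by one label of $\sigma'$. Then $w\le\bar w$, and Fano's inequality gives $\bar w\le u+o(1)$.

There are at most $(n+1)^{K^2}=\mathrm e^{o(n)}$ joint label distributions, and each accounts for a fraction at most $\mathrm e^{o(n)}K^{-un}$ of all pairs. So for $u_0\ge0$,

$$|\Sigma|^{-2}\sum_{\sigma,\sigma':\,u\ge u_0}\mathbb E\big[Y_\sigma Y_{\sigma'};\ \sigma\text{ flat}\big]\le \mathrm e^{(\beta\xi-\varepsilon u_0+o(1))nL}. \tag{B2}$$

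Take $u_0=0$ and apply the Paley–Zygmund inequality to the flat part of $Y$, whose mean tends to 1 by Eq. (B1). Since $\xi$ is arbitrary, $\Pr(Y\ge1/2)\ge \mathrm e^{-o(nL)}$.

**Concentration.** We use the following result [19]. Let $\Phi\ge0$ be a function of independent variables. Suppose there are functions $\Phi_j$, not depending on the $j$th variable, with $0\le\Phi-\Phi_j\le1$ and $\sum_j(\Phi-\Phi_j)\le\Phi$. Then

$$\Pr(|\Phi-\mathbb E\Phi|\ge t)\le2\exp\!\big(-t^2/(2\mathbb E\Phi+2t/3)\big).$$

Take $\Phi=\beta^{-1}\log\sum_\sigma \mathrm e^{\beta e(\sigma)}$, and let $\nu$ be the probability measure on $\Sigma$ proportional to $Y_\sigma$. By Jensen's inequality, deleting an edge lowers $\Phi$ by at most the $\nu$-probability that the edge lies inside a group. These probabilities sum to at most $\max_\sigma e(\sigma)\le\Phi$. The result therefore applies when the edge counts are sums of independent Bernoulli variables, and it passes to the Poisson limit.

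Jensen's inequality also gives $\mathbb E\Phi=O(nL)$. Since $\log Y-\beta\Phi$ is constant, concentration and the bound on $\Pr(Y\ge1/2)$ show that $Y\ge \mathrm e^{-o(nL)}$ whp.

**Sampling.** Now take $u_0=\varepsilon$ and $\beta\xi=\varepsilon^2/2$. By Eqs. (B1) and (B2) and Markov's inequality, whp the non-flat labelings have $\nu$-mass $\mathrm e^{-\Omega(nL)}$, and the pairs with $u\ge\varepsilon$ have $\nu\otimes\nu$-mass $\mathrm e^{-\Omega(nL)}$. Independent samples from $\nu$ thus yield $\mathrm e^{\Omega(nL)}$ flat labelings with pairwise variation of information at least $2(1-\varepsilon)\log K$.

In the original graph, each of these labelings has

$$W\ge\rho\Lambda-\xi nL-\gamma(1+\varepsilon)^2\Lambda=(1-O(\varepsilon))\,nL/\beta,$$

because $(\rho-\gamma)a^*=1/\beta$. For each $j$, combine the $j$th labeling of every class. Pack the modules set aside into fixed groups of size about $3k/D$, at a cost of $O(k)$. The variation of information between two combined groupings is the weighted sum of its values in the classes. Lemma 1(4) and a rescaling of $\varepsilon$ complete the proof. ∎

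## Appendix C: Partitions That Split Modules

Suppose that the attachment of external edges to the nodes of module $i$ is a fixed function of row $i$ of $A$. For a set $U$ of its nodes, let $\operatorname{vol}(U)$ and $\operatorname{ext}(U)$ be their total and external degree. Call the module *cohesive* if every such $U$ has at least

$$2\operatorname{ext}(U)\,\big(1-\operatorname{vol}(U)/d_i\big)$$

edges to the rest of the module. Assume that whp the non-cohesive modules have total degree $o(kL)$.

For example, this holds for cliques with evenly spread external edges when $\mu<1/3$. In a typical clique on $b$ nodes, each node has $(1+o(1))b/(\gamma-1)$ external edges, while $U$ has $|U|(b-|U|)$ edges to the rest of the clique.

Under these assumptions, Theorem 1(a,c) holds for arbitrary partitions of the nodes. In (c), the distance condition becomes that nodes of total degree at most $\zeta m$ move.

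To prove this, round a node partition to a grouping. Each module picks one of its nodes with probability proportional to degree, and joins that node's part. Suppose that module $i$ was split into pieces $U_j$. Rounding recovers all internal edges between the pieces. On average, it moves $\sum_j\operatorname{ext}(U_j)(1-\operatorname{vol}(U_j)/d_i)$ ends of external edges, and each moved end loses at most one edge. For a cohesive module, the recovered edges cover this loss.

Rounding preserves the expected total degree of each part. It therefore raises the expected degree term of $mQ$ by at most $\sum_id_i^2/4m=O(D)$. So the expected gain falls by only $o(kL)$, which extends (a).

For (c), use the same random numbers to round in $A$ and $A'$. Only $O(D^2)$ modules are touched by the rewiring, and every $d_i$ is $\Omega(D)$, so the two groupings are at expected distance $o(k)$. The rounded gain is at most $(1+o(1))G^*$. If the original gain is at least $(r+\varepsilon)G^*$, the rounded gain therefore exceeds $(r+\varepsilon/2)G^*$ with probability at least $\varepsilon/3$. Theorem 1(c) for groupings now applies. ∎
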